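# A Tight Conditional Lower Bound for Secure State Reconstruction in Differentially Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to reconstruct the state of a flat system when up to $s$ of its $p$ sensors are attacked. Suppose that any $p-r$ sensors form a flat output that can be inverted in polynomial time, where $2s\le r<p$. Random sampling of sensor subsets then finds the state within $Q=\binom ps/\binom rs$ inversions on average. Assuming the randomized Strong Exponential Time Hypothesis, we show that this exponent is optimal for all fixed rational ratios $s/p>0$ and $r/p$: no algorithm that receives the plant and the measurements has worst-case running time $Q^{1-\varepsilon}$ times a polynomial. The bound concerns real plants under the usual cardinality constraint on the attack. It holds for linear plants with vector-valued sensors and polynomially bounded coefficients and conditioning. It also holds for controllable two-input plants with scalar polynomial sensors. In particular, under the same hypothesis, the optimal worst-case cost for $2s$-sparse flat systems is exponential in $p$ with base exactly $5/4$.

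## I. Introduction

A controller whose sensors may be compromised has to decide which measurements to trust before it can act. Redundancy makes this decision possible: the state of a linear plant can be recovered despite $s$ attacked sensors exactly when the plant stays observable after any $2s$ sensors are removed [2], [3]. The decision must also be made in time, and the number of possible attack supports is exponential.

Shoukry et al. [1] carried this theory over to differentially flat systems. Flatness gives a direct way to test a set of sensors, and a Satisfiability Modulo Theory (SMT) solver chooses the sets to test. Their algorithm stops within $\binom{p}{p-2s+1}$ iterations. For linear plants, the search has been organized by SMT solving [4], graph search [5] and set covers [6]. One can also pick the sets at random, as in Prange's decoder [7] and random sample consensus [8]. An estimator need not search over subsets at all, however, since it knows the model and may exploit its algebra.

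Several lower bounds apply to unrestricted algorithms. Mao et al. [9] proved that linear secure state reconstruction is NP-hard, using instances that need not be $2s$-sparse observable. For the analogous problems on codes and lattices, Kudria and Luo [10] recently obtained NP-hardness below half the minimum distance, under randomized reductions. NP-hardness does not determine the base of the exponential. Fine-grained bounds are known for the nearest codeword problem over finite fields [11] and for sparse regression with a residual tolerance [12], but those problems carry no redundancy promise.

In this paper we determine the exponent under the randomized Strong Exponential Time Hypothesis (SETH) [13]. For every fixed attack fraction, and every fixed redundancy fraction at least twice as large, random sampling has the optimal exponent among all algorithms. For example, when $s=p/5$, the bound of [1] is about $1.96^p$. It can be lowered to $1.25^p$, up to polynomial factors, and under SETH no further.

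The reduction must encode almost $\log_2Q$ bits in the support of an attack while keeping the plant flat after *every* removal of $r$ sensors. We encode assignments as cycles in a layered graph whose edges are labelled by random sensors. Any $r$ sensors support only a few cycles, and flow conservation turns this fact into real linear algebra. The labels along a cycle are made to repeat sensors at a prescribed rate, which is what yields the exact exponent.

The graph is in the spirit of random trellis codes and of the branching filters of Christiani and Pagh [14]. We replace monomials by new variables, as in the linearization of Sherali and Adams [15] and the reduction of Austrin and Khot [16]. The passage to scalar sensors uses Welch–Berlekamp interpolation [17].

Section II states the problem and recalls the upper bound. Section III builds the graph. Sections IV and V prove the lower bound for vector-valued and scalar sensors. Section VI compares the result with [1], and Section VII concludes.

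## II. The Secure State Reconstruction Problem

### A. Notation

We write $[p]=\{1,\dots,p\}$ and $\|\cdot\|$ for the maximum norm. Logarithms are binary, and $H$ is the binary entropy function. The *size* of a polynomial, or of a linear combination, is the sum of the absolute values of its coefficients.

### B. Dynamics and Attack Model

Consider the system

$$x^{(t+1)}=f(x^{(t)},u^{(t)}),\qquad y_i^{(t)}=h_i(x^{(t)})+a_i^{(t)},\quad i\in[p],$$

with real states and inputs. The signals $a_i$ vanish outside a fixed unknown set of at most $s$ sensors and are otherwise arbitrary. Sensors may be scalar, as in [1], or vector-valued, as in [9].

**Definition II.1 (Sparse flatness).** The system is *$r$-sparse flat* with window $\tau$ if, for every $\Gamma\subset[p]$ with $|\Gamma|=r$, the attack-free outputs $y_i^{(t)}$ with $i\notin\Gamma$ and $0\le t<\tau$ determine $x^{(0)}$ and $u^{(0)},\dots,u^{(\tau-2)}$.

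A family of such systems is *efficiently* $r$-sparse flat if it has a polynomial-time routine CHECK with the following behavior. Given a system, a set $\Gamma$, and rational inputs and measurements, CHECK decides whether some initial state explains all sensors outside $\Gamma$. If so, it returns that state and the list of sensors that contradict it.

The outputs thus determine the whole trajectory on the window. This gives sparse flatness in the sense of [1], where we omit the last input because it has not yet affected any output.

### C. Problem Formulation

**Problem II.2 (Secure state reconstruction).** Let $2s\le r<p$. Given an $r$-sparse flat system, its inputs, and its measurements over the window, with at most $s$ sensors attacked, find the initial state $x^*$.

Algorithms may be randomized and must succeed with probability $2/3$. Time is measured in bit operations. Put

$$Q=\binom ps\Big/\binom rs=\prod_{v=0}^{s-1}\frac{p-v}{r-v}.$$

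The upper bound is the classical sampling argument of [7], [8].

**Proposition II.3.** For an efficiently $r$-sparse flat family, Problem II.2 can be solved with at most $Q$ calls to CHECK in expectation.

*Proof.* Draw $\Gamma$ uniformly until CHECK returns a state contradicted by at most $s$ sensors. This state and $x^*$ give the same outputs on at least $p-2s\ge p-r$ sensors, so they are equal. A draw succeeds whenever $\Gamma$ contains the attacked set, which has probability at least $\binom{p-s}{r-s}/\binom pr=1/Q$. ∎

In Sections III–V we fix rationals $\sigma>0$ and $\rho$ with $2\sigma\le\rho<1$. We let $p$ range over the integers for which $s=\sigma p$ and $r=\rho p$ are integers. Then

$$\log Q=\gamma p+O(\log p),\qquad \gamma=H(\sigma)-\rho H(\sigma/\rho)\in(0,1).$$

**Hypothesis II.4 (Randomized SETH).** For every $\varepsilon>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-\varepsilon)N})$.

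## III. Encoding Assignments as Attack Supports

### A. A Randomly Labelled Graph

Fix a rational $\delta>0$ with $4\delta<\gamma$ and $6\delta\le\log(1/\rho)$. Fix an odd positive integer $M$ with $1-3/M\ge2^{-\delta}$. Throughout, $p$ is sufficiently large. Set

$$\lambda=\lceil4\delta^{-2}\log p\rceil,\quad K=\lceil\rho^{-\lambda}2^{-\delta\lambda}\rceil,\quad m=\lceil\delta p/\log p\rceil,\quad \ell=\lceil2/\delta\rceil .$$

An attack support will be assembled in stages. Stage $j$ starts with $v_j$ sensors in use and names $\lambda$ sensors, of which $o_j$ are already in use. The schedule is

$$v_0=0,\qquad o_j=\lfloor(\lambda+1)v_j/r\rfloor,\qquad v_{j+1}=v_j+\lambda-o_j .$$

Let $G$ be the first index with $v_G>s-2\lambda$. For $j<G$ we have $v_j<r/2$, and hence $o_j\le\lambda/2$. It follows that

$$j\lambda\le2v_j\quad(j\le G),\qquad s-2\lambda<v_G\le s-\lambda,\qquad G\lambda\le p. \tag{III.1}$$

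For $j<G$, stage $j$ will carry $N_j$ bits, where

$$q_j=\Big(\frac{p-v_j}{r-v_j}\Big)^{\lambda-o_j},\qquad N_j=\lfloor\log q_j-3\delta\lambda\rfloor .$$

Since $\log q_j\ge\frac\lambda2\log(1/\rho)$, we have $N_j\ge0$. Let $N=\sum_{j<G}N_j$.

**Lemma III.1.** $N\ge(\gamma-4\delta)p$.

*Proof.* The function $\psi(v)=\log\frac{p-v}{r-v}$ is positive and increasing for $v<r$, and it is at most $\log(2/\rho)$ on $[0,s]$. Therefore

$$\sum_{j<G}\log q_j=\sum_{j<G}(v_{j+1}-v_j)\psi(v_j)\ge\sum_{v=0}^{v_G-1}\psi(v-\lambda)\ge\log Q-3\lambda\log(2/\rho).$$

Passing to the $N_j$ loses at most $G(3\delta\lambda+1)\le3\delta p+o(p)$. ∎

The graph has layers $V_0,\dots,V_G$. Layer $V_0$ is a single vertex, the *root*, and each other layer has $K$ vertices. For $j<G$, the edges of *stage $j$* are all directed edges from $V_j$ to $V_{j+1}$. There is also a *closing* edge from each vertex of $V_G$ to the root. The edge set $E$ has $p^{O(1)}$ elements.

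Every edge $e$ receives a uniform *label* $L(e)\in[p]^\lambda$. Every edge of stage $j$ also receives a uniform *word* $\omega(e)\in\{0,1\}^{N_j}$. All choices are independent.

A *tour* is a directed cycle that visits each layer once. We identify it with its indicator vector $z\in\{0,1\}^E$.

### B. Tours That Use Few Sensors

Define the following linear functions of $z\in\mathbb R^E$:

$$w(z)=\Big(\sum_{e\text{ in stage }j}\omega(e)z_e\Big)_{j<G}\in\mathbb R^N,\qquad \nu_i(z)=\sum_{e\text{ not closing},\ i\in L(e)}z_e .$$

Let $U(t)=1-\prod_{j=1}^M(1-t/j)$. We call a tour *light* if

$$\sum_{i\in[p]}U(\nu_i(z))=v_G. \tag{III.2}$$

We have $U(0)=0$ and $U(1)=\dots=U(M)=1$. Because $M$ is odd, $U(t)>1$ for $t>M$. Consequently, **the labels of a light tour contain at most $v_G+\lambda\le s$ distinct sensors**, where the term $\lambda$ accounts for the closing edge. The attack budget is thus enforced by one equation of constant degree.

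**Lemma III.2.** For each $w^*\in\{0,1\}^N$, with probability $1-o(1)$ there is a light tour $z$ with $w(z)=w^*$.

*Proof.* We walk from the root. Before stage $j$, we maintain that the chosen labels contain exactly $v=v_j$ sensors, each at most $M$ times. Write $o=o_j$. Call an outgoing edge *acceptable* if:

- its word is the $j$th block of $w^*$;
- its label has distinct entries;
- $\lambda-o$ entries are unused sensors, and the other $o$ have been used between $1$ and $M-1$ times.

Following an acceptable edge preserves the invariant.

By (III.1), at most $j\lambda/M\le2v/M$ sensors have been used $M$ times. If $o>0$, then $v\ge r/(\lambda+1)$, so $\lambda\le v/M$. Thus, when the entries are chosen one by one, each used entry has at least $(1-3/M)v$ permitted values. Each unused entry has at least $(1-3/M)(p-v)$.

An edge is therefore acceptable with probability at least

$$2^{-N_j-\delta\lambda}\binom\lambda o\Big(\frac vp\Big)^o\Big(\frac{p-v}p\Big)^{\lambda-o}
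=2^{-N_j-\delta\lambda}\rho^\lambda q_j\cdot\binom\lambda o\Big(\frac vr\Big)^o\Big(1-\frac vr\Big)^{\lambda-o}.$$

The integer $o$ is a mode of the binomial distribution with parameters $\lambda$ and $v/r$. So the factor after the dot is at least $1/(\lambda+1)$. The expected number of acceptable edges among the $K$ outgoing ones is then at least $2^{\delta\lambda}/(\lambda+1)\ge p$.

These edges are independent of one another and of the earlier stages. The walk therefore fails with probability at most $Ge^{-p}$. If it succeeds, adding the closing edge gives a tour that satisfies (III.2). ∎

### C. Cycles Supported by $r$ Sensors

For $|\Gamma|=r$, let $E_\Gamma$ be the set of edges whose label lies entirely in $\Gamma$. Let $F_\Gamma$ consist of the edges that lie on a cycle of $E_\Gamma$ when directions are ignored.

**Lemma III.3.** With probability $1-o(1)$, we have $|F_\Gamma|<m$ for every $\Gamma$ of cardinality $r$.

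*Proof.* Every vertex touched by $F_\Gamma$ meets at least two of its edges. Hence $F_\Gamma$ touches at most $|F_\Gamma|$ vertices.

The underlying undirected graph is simple and has $V\le pK$ vertices. For $t\le V$, the number of $t$-edge sets touching at most $t$ vertices is at most

$$\binom Vt\binom{\binom t2}{t}\le(\mathrm eV/t)^t(\mathrm et/2)^t\le(4V)^t.$$

For $t>V$, the number of all $t$-edge sets is at most $(\mathrm eV^2/2t)^t\le(4V)^t$.

A given $t$-edge set lies in $E_\Gamma$ with probability $\rho^{\lambda t}$. Moreover, $4V\rho^\lambda\le8p\,2^{-\delta\lambda}\le2^{-\delta\lambda/2}$. Since $\delta\lambda m/2\ge2p$, the failure probability is at most

$$2^p\sum_{t\ge m}2^{-\delta\lambda t/2}\le2^{1-p}.\qquad∎$$

Random linear checks will reduce these $m$ degrees of freedom to a constant number. Let $R$ be a $2m\times|E|$ matrix with independent uniform entries in $[p]$, and denote its columns by $R_e$.

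**Lemma III.4.** Fix labels that satisfy Lemma III.3. With probability $1-o(1)$, every $\Gamma$ of cardinality $r$ has a set $B\subseteq F_\Gamma$ with $|B|<\ell$ and the following property. Each column indexed by $F_\Gamma\setminus B$ is at Euclidean distance at least $1/(2m)$ from the span of the other such columns.

*Proof.* First fix a subspace $S\subset\mathbb R^{2m}$ of dimension less than $m$. In a basis matrix of $S$, choose a maximal square submatrix whose determinant has the largest absolute value, and let $J$ be its set of rows. By Cramer's rule, there are coefficients $|c_{ij}|\le1$ such that every $y\in S$ satisfies $y_i=\sum_{j\in J}c_{ij}y_j$.

An integer vector $X$ at distance less than $1/(2m)$ from $S$ satisfies $|X_i-\sum_{j\in J}c_{ij}X_j|<1/2$. It is therefore determined by $X_J$. So a random column is this close to $S$ with probability at most $p^{-m}\le2^{-\delta p}$.

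Now start from $F_\Gamma$ and repeatedly delete a column at distance less than $1/(2m)$ from the span of the other remaining columns. Let $B$ index the deleted columns. There are at most $m^\ell$ possible sequences of $\ell$ deletions. Exposing the columns of such a sequence in reverse order shows that it is valid with probability at most $2^{-\ell\delta p}\le2^{-2p}$. A union bound over $\Gamma$ gives failure probability at most $m^\ell2^{-p}$. ∎

## IV. A Lower Bound for Linear Systems

### A. Overall Construction

Fix $k$, and let $\Phi$ be a $k$-CNF formula on $N$ variables without repeated clauses. From now on, exponents in $p^{O(1)}$ may depend on $\sigma,\rho,\delta,k$.

Choose weights $\mu\in[4|E|]^E$ uniformly at random. For $b\in[p^2]^{2m}$ and $b_0\in[4p|E|]$, consider the following equations in $z\in\mathbb R^E$:

1. flow is conserved at every vertex, and the flow leaving the root is $1$;
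2. $z_e^2-z_e=0$ for every $e$;
3. equation (III.2), multiplied by $M!$;
4. for each clause, the product of its negated literals vanishes at $w(z)$, where negation is $w\mapsto1-w$;
5. $Rz=b$ and $\mu^\top z=b_0$.

Write these equations as $g(z)=0$ for $g\in\mathcal E$. The set $\mathcal E$ consists of $p^{O(1)}$ integer polynomials of size $p^{O(1)}$ and degree at most $d=\max(k,M)$. Its solutions are exactly the light tours that satisfy item 5 and whose word satisfies $\Phi$.

Let $D=d+\ell$. The state $x\in\mathbb R^n$ has one coordinate $x_\alpha$ for each monomial $z^\alpha$ of degree at most $D$, so $n=p^{O(1)}$. For a polynomial $\varphi=\sum\varphi_\alpha z^\alpha$ of degree at most $D$, put $\langle\varphi,x\rangle=\sum\varphi_\alpha x_\alpha$. The plant is

$$x^{(t+1)}=x^{(t)}+u^{(t)},\qquad y_i^{(t)}=C_ix^{(t)}+a_i^{(t)}. \tag{IV.1}$$

The vector $C_ix$ lists $\langle\varphi,x\rangle$ for the following polynomials of degree at most $D$:

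- the constant $1$, listed first;
- all $g\,z^\alpha$ with $g\in\mathcal E$;
- all $z_ez^\alpha$ with $i\in L(e)$.

The input is zero, and every sensor reports $Y_i=(1,0,\dots,0)$ at all times.

Suppose that $z^*$ solves $\mathcal E$, and set $x^*_\alpha=(z^*)^\alpha\in\{0,1\}$. Then $\langle\varphi,x^*\rangle=\varphi(z^*)$. Hence $C_ix^*=Y_i$ unless $i$ occurs in a label of the tour $z^*$. The reports are therefore explained by $x^*$ and an attack on at most $s$ sensors.

### B. Sparse Flatness

**Lemma IV.1.** Suppose that the conclusions of Lemmas III.3 and III.4 hold and that $\mathcal E$ has at most one solution. Then, uniformly over all $x\in\mathbb R^n$ and all $\Gamma$ of cardinality $r$,

$$\|x\|\le p^{O(1)}\max_{i\notin\Gamma}\|C_ix\|.$$

*Proof.* Write $A\approx A'$ when $|A-A'|\le p^{O(1)}\max_{i\notin\Gamma}\|C_ix\|$. Call a polynomial *measured* if it is listed by a sensor outside $\Gamma$. Up to degree $D$, the measured polynomials are $1$, all $gz^\alpha$, and all $z_ez^\alpha$ with $e\notin E_\Gamma$. If $\varphi$ is a combination of size $p^{O(1)}$ of measured polynomials, then $\langle\varphi,x\rangle\approx0$. Let $B$ be the set from Lemma III.4.

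*Step 1: eliminating the variables outside $B$.* We claim that for each $e$ there is an affine function $\tilde z_e$ of the variables $z_B$, of size $p^{O(1)}$, with the following property. The difference $z_e-\tilde z_e$ is a combination of size $p^{O(1)}$ of the affine members of $\mathcal E$ and of the variables indexed outside $E_\Gamma$.

For $e\in B$, take $\tilde z_e=z_e$. For $e\notin E_\Gamma$, take $\tilde z_e=0$.

An edge $e\in E_\Gamma\setminus F_\Gamma$ is a bridge of $E_\Gamma$. Sum the conservation equations over the undirected component of $E_\Gamma\setminus\{e\}$ that contains its tail. The result is $\pm z_e$ plus a signed sum of variables indexed outside $E_\Gamma$. So $\tilde z_e=0$ works here too.

For $e\in F_\Gamma\setminus B$, Lemma III.4 gives a vector $\pi$ of Euclidean norm at most $2m$ such that $\pi^\top R_e=1$ and $\pi$ is orthogonal to the other columns indexed by $F_\Gamma\setminus B$. Then

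$$\pi^\top(Rz-b)=z_e-\Big(\pi^\top b-\sum_{e'\in B}\pi^\top R_{e'}z_{e'}\Big)+\sum_{e'\notin F_\Gamma}\pi^\top R_{e'}z_{e'} .$$

Take $\tilde z_e$ to be the expression in parentheses. The last sum is covered by the previous cases, which proves the claim.

*Step 2: interpolation.* For $\beta\in\{0,1\}^B$, let $\chi_\beta(z_B)$ be the multilinear indicator of $\beta$. Let $\tilde z(\beta)\in\mathbb R^E$ collect the values of the functions $\tilde z_e$ at $\beta$.

Take any $\varphi$ of degree at most $D$ and size $p^{O(1)}$. In each monomial, replace the factors $z_e$ by $\tilde z_e$ one at a time. Then use $z_e^2-z_e$ for $e\in B$ to make the result multilinear. No step raises the degree, and $D$ is constant. The total change is therefore a combination of size $p^{O(1)}$ of measured polynomials.

The final polynomial is multilinear in $z_B$ and takes the value $\varphi(\tilde z(\beta))$ at $\beta$. Hence

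$$\langle\varphi,x\rangle\approx\sum_\beta\varphi(\tilde z(\beta))\,\langle\chi_\beta,x\rangle. \tag{IV.2}$$

*Step 3: using uniqueness.* Call $\beta$ *exceptional* if $|g(\tilde z(\beta))|<p^{-c_1}$ for all $g\in\mathcal E$, where $c_1$ is a large constant. In that case, item 2 places $\tilde z(\beta)$ within distance $2p^{-c_1}$ of a point $\hat z\in\{0,1\}^E$ with $\hat z_B=\beta$.

Every $g\in\mathcal E$ is $p^{O(1)}$-Lipschitz on $[-1,2]^E$. For $c_1$ large enough, the integer $g(\hat z)$ thus has absolute value below $1$ and must vanish. So $\hat z$ solves $\mathcal E$, and at most one $\beta$ is exceptional.

For any other $\beta$, choose $g\in\mathcal E$ with $|g(\tilde z(\beta))|\ge p^{-c_1}$. The polynomial $g\chi_\beta$ has degree at most $D$ and is a combination of size $O(1)$ of measured polynomials. Applying (IV.2) to it gives $g(\tilde z(\beta))\langle\chi_\beta,x\rangle\approx0$, and so $\langle\chi_\beta,x\rangle\approx0$.

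Since $\sum_\beta\chi_\beta=1$ is measured, the same conclusion holds for the exceptional $\beta$, if there is one. Applying (IV.2) to each monomial now gives $x_\alpha\approx0$. ∎

### C. The Running Time

We use the isolation lemma of Mulmuley, Vazirani and Vazirani [18] in the following form. For any nonempty family of subsets of $E$, independent uniform weights in $[4|E|]$ give a unique member of minimum weight with probability at least $3/4$.

**Theorem IV.2.** Assume randomized SETH. Fix rationals $\sigma>0$ and $2\sigma\le\rho<1$, and let $\varepsilon>0$. There is a constant $c$ such that no algorithm solves Problem II.2 in time $2^{(\gamma-\varepsilon)p}p^{O(1)}$ on all plants (IV.1) with the following properties:

1. the $C_i$ are integer matrices whose dimensions and absolute entries are at most $p^c$;
2. $\|x\|\le p^c\max_{i\notin\Gamma}\|C_ix\|$ for all $x$ and all $\Gamma$ of cardinality $r$;
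3. $x^*\in\{0,1\}^n$, the input is zero, and the measurements are constant $0/1$ vectors.

These plants are efficiently $r$-sparse flat with window $2$.

*Proof.* The last assertion follows from property 2 and Gaussian elimination.

We may assume $\varepsilon<\gamma$. Choose $\delta$ as in Section III with $\delta\le\varepsilon/16$. Choose $k$ from Hypothesis II.4 for the saving $\varepsilon/(4\gamma)$. Let $c$ exceed the exponents that the construction produces for these constants. Suppose that an algorithm with the stated running time exists.

Given a $k$-CNF formula on $N_0$ variables, take the least admissible $p$ with $(\gamma-4\delta)p\ge N_0$. By Lemma III.1, we can pad the formula with unused variables to obtain a formula $\Phi$ on $N$ variables. Sample the labels, the words, $R$ and $\mu$.

For every pair $(b,b_0)$, build the instance of Section IV-A and run the algorithm, stopping it at its time bound. Read $z$ from the degree-one coordinates of its answer. Accept if $w(z)$ is a satisfying assignment. An unsatisfiable formula is never accepted.

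Suppose that $\Phi$ is satisfiable. With probability $1-o(1)$, the conclusions of Lemmas III.3 and III.4 hold and, by Lemma III.2, some light tour has a satisfying word. With conditional probability at least $3/4$, exactly one such tour $z^*$ has minimum weight.

A tour has $G+1\le p$ edges, so $(Rz^*,\mu^\top z^*)$ is among the pairs tried. For this pair, $z^*$ is the only solution of $\mathcal E$. By Lemma IV.1, the instance has properties 1–3, and the algorithm returns $x^*$ with probability at least $2/3$. We thus accept with probability at least $1/3$, and a constant number of repetitions gives bounded error.

The number of pairs is $p^{4m}\cdot4p|E|=2^{4\delta p}p^{O(1)}$. The total time is therefore $2^{(\gamma-\varepsilon+4\delta)p}p^{O(1)}$. Finally, $p=N_0/(\gamma-4\delta)+O(1)$ and

$$\frac{\gamma-\varepsilon+4\delta}{\gamma-4\delta}\le1-\frac{\varepsilon}{2\gamma}.$$

This contradicts the choice of $k$. ∎

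By property 3, the bound also applies to estimating the state with error below $1/2$, and a longer window supplies no new information. Properties 1 and 2 show that the difficulty does not come from large coefficients or nearly singular flat maps.

## V. A Lower Bound for Flat Systems with Scalar Sensors

The sensors in [1] are scalar. We now let such sensors transmit the rows of the matrices $C_i$ in turn, following a clock. For the plant to be controllable, the input must be free to disturb this clock, and flatness must survive every such disturbance. The sensors below reveal the state directly whenever the clock is irregular.

### A. Dynamical Model

Let $C_1,\dots,C_p$ be rational matrices with columns indexed by $0,\dots,n-1$. List all their rows as $c_0,\dots,c_{P-1}$, repeating rows so that $P$ is a multiple of $n$ and $P\ge2n$. Let $\iota(l)\in[p]$ be the sensor that owns row $l$.

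Let $\Lambda_0,\dots,\Lambda_{P-1}$ be the Lagrange polynomials on the nodes $0,\dots,P-1$. By interpolation, extend $\iota$ and $\operatorname{succ}(l)=(l+1)\bmod P$ to polynomials on $\mathbb R$.

The state at time $t$ is $(\xi_t,\dots,\xi_{t-n};\ \theta_t,\dots,\theta_{t-P+1})$. It evolves by

$$\xi_{t+1}=\xi_{t+1-n}+u_1^{(t)},\qquad\theta_{t+1}=\theta_{t+1-P}+u_2^{(t)}. \tag{V.1}$$

These are two shift registers whose new entries can be assigned freely. The dynamics are therefore linear and controllable. Define the following polynomial functions of the state:

$$\eta_t=\prod_{l=0}^{P-1}(\theta_t-l)^2+\big(\theta_t-\operatorname{succ}(\theta_{t-1})\big)^2,\qquad\Delta_t=\sum_{j=0}^{n-1}\eta_{t-j},$$

$$\zeta_t=\sum_{l=0}^{P-1}\Lambda_l(\theta_t)\sum_{j=0}^{n-1}c_{l,(l-j)\bmod n}\,\xi_{t-j},$$

$$A_t(X)=\theta_t+\theta_{t-P+1}X+(\xi_t-\xi_{t-n})X^2+\Delta_t\xi_tX^3 .$$

The attack-free output of sensor $i$ is the scalar

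$$y_i^{(t)}=A_t(i)+\zeta_t\prod_{j\in[p]\setminus\{i\}}\big(\iota(\theta_t)-j\big). \tag{V.2}$$

The sensors are specified by these formulas, which can be written down and evaluated in polynomial time.

### B. Flatness and Hardness

**Lemma V.1.** Suppose that $p-r\ge6$ and that any $p-r$ of the matrices $C_i$, stacked, have full column rank. Then (V.1)–(V.2) is efficiently $r$-sparse flat with window $2P$, on its entire state space.

*Proof.* Let $I$ be a set of $p-r$ sensors. Fix a time $t$ and put $\kappa=\iota(\theta_t)$. By (V.2), we have $(i-\kappa)y_i^{(t)}=W(i)$, where

$$W(X)=(X-\kappa)A_t(X)-\zeta_t\prod_{j\in[p]}(\kappa-j).$$

Consider the linear equations $(i-\kappa')y_i^{(t)}=W'(i)$ for $i\in I$. The unknowns are $\kappa'$ and a polynomial $W'$ of degree at most four. The pair $(\kappa,W)$ is a solution.

For any solution, $W'(X)(X-\kappa)-W(X)(X-\kappa')$ has degree at most five and vanishes on $I$, so it is zero. Hence $A_t$ is the polynomial part of $W'(X)/(X-\kappa')$.

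We thus recover $A_t$ for $0\le t<2P$. Its coefficients give $\theta_{-P+1},\dots,\theta_{2P-1}$, the differences $\xi_t-\xi_{t-n}$, and the products $\Delta_t\xi_t$. In particular, they give the inputs. It remains to find $n$ consecutive values of $\xi$, since the differences then determine all the others.

*Case 1: $\eta_t\ne0$ for some $0\le t<P$.* The numbers $\Delta_t,\dots,\Delta_{t+n-1}$ are known and positive. Division gives $\xi_t,\dots,\xi_{t+n-1}$.

*Case 2: $\eta_0=\dots=\eta_{P-1}=0$.* Then $\theta_0\in\{0,\dots,P-1\}$ and $\theta_t=(\theta_0+t)\bmod P$ for $0\le t<P$. Let $\Xi_t\in\mathbb R^n$ have the entry $\xi_{t-j}$ in position $(\theta_t-j)\bmod n$, for $0\le j<n$. Then $\zeta_t=c_{\theta_t}\Xi_t$.

Since $n$ divides $P$, the vector $\Xi_t$ differs from $\Xi_{t-1}$ only in position $\theta_t\bmod n$, and there by the known amount $\xi_t-\xi_{t-n}$. So $\Xi_t-\Xi_0$ is known.

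Whenever $i=\iota(\theta_t)$ belongs to $I$, the number $y_i^{(t)}-A_t(i)$ is a known nonzero multiple of $\zeta_t$. As $\theta_t$ runs through all rows, we obtain $C_i\Xi_0$ for every $i\in I$. These vectors determine $\Xi_0$.

Each step is polynomial-time rational linear algebra or polynomial evaluation. On arbitrary data, CHECK runs this procedure, rejects if a step fails, and otherwise verifies the resulting state by simulation. ∎

**Theorem V.2.** Assume randomized SETH. Fix rationals $\sigma>0$ and $2\sigma\le\rho<1$, and let $\varepsilon>0$. There is an efficiently $r$-sparse flat family on which no algorithm solves Problem II.2 in time $2^{(\gamma-\varepsilon)p}p^{O(1)}$. Its plants have controllable linear dynamics, two inputs and $p$ scalar polynomial sensors. Its instances have bit length $p^{O(1)}$.

*Proof.* Take an instance $(C_i,Y_i)$ from Theorem IV.2, with solution $x^*$, and build (V.1)–(V.2). For large $p$ we have $p-r\ge6$, so Lemma V.1 applies.

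Consider the zero-input trajectory $\theta_t=t\bmod P$, $\xi_t=x^*_{t\bmod n}$. Along it, $A_t(X)=\theta_t+\theta_{t-P+1}X$ does not depend on $x^*$. The second term of (V.2) vanishes for every sensor except $i=\iota(\theta_t)$. For that sensor it equals $(c_{\theta_t}x^*)\prod_{j\ne i}(i-j)$.

Generate measurements by replacing $c_{\theta_t}x^*$ in this expression with the corresponding entry of $Y_i$. This takes polynomial time and requires no knowledge of $x^*$. Every sensor with $Y_i=C_ix^*$ reports its true output at all times, so at most $s$ sensors are attacked.

The initial state contains $x^*$. An algorithm with the stated running time would therefore contradict Theorem IV.2. ∎

## VI. Case Study: $2s$-Sparse Flat Systems

We return to the hypothesis $r=2s$ of [1]. Here $\gamma=H(\sigma)-2\sigma$.

**Corollary VI.1.** For efficiently $2s$-sparse flat families, Problem II.2 can be solved with at most $p\,(5/4)^p$ expected calls to CHECK, for every $s<p/2$. Under randomized SETH, for every $0<\varepsilon<1/4$ there is such a family, with scalar sensors, that admits no algorithm running in time $(5/4-\varepsilon)^p$ times a polynomial in the input length.

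*Proof.* Since $\binom{2s}s\ge4^s/(2s+1)$, the binomial theorem gives $Q\le p\binom ps4^{-s}\le p\,(5/4)^p$. For the lower bound, apply Theorem V.2 with $\sigma=1/5$ and $\rho=2/5$, where $\gamma=\log(5/4)$. ∎

The table lists the bases of the exponentials in $p$. The middle columns are the two iteration bounds proved in [1]. The last column is the optimal base for total running time under SETH.

| $s/p$ | Trivial certificates, $\sum_{j\le s}\binom pj$ | Compact certificates, $\binom p{p-2s+1}$ | Optimal base |
|---|---|---|---|
| 0.1 | 1.384 | 1.649 | 1.205 |
| 0.2 | 1.649 | 1.960 | 1.250 |
| 0.3 | 1.842 | 1.960 | 1.215 |
| 0.4 | 1.960 | 1.649 | 1.126 |

## VII. Conclusions

Under randomized SETH, the worst-case exponent of secure state reconstruction for efficiently sparse flat systems is $H(\sigma)-\rho H(\sigma/\rho)$, for all fixed rationals $0<2\sigma\le\rho<1$. Shorter certificates, other solvers and algebraic use of the model can help on particular plants, but they cannot improve on the exponent of random sampling.

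The plant is part of the input in these results, so they do not address a fixed plant with unlimited precomputation. The conditioning bound is proved only for the linear plants with vector-valued sensors. We also leave open the exponent for time-invariant plants that have both linear dynamics and scalar linear sensors.
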